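# Worst-case convergence rate of prenet estimation toward the quartimin solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirose and Terada showed that the prenet estimator with a vanishing quartimin penalty is consistent for the quartimin solution of a factor model. We determine how far this result can be strengthened. Over Gaussian $m$-factor populations that satisfy the Anderson–Rubin identifiability condition, the worst-case exponent $\alpha_m$ in the rate $n^{-\alpha_m}$ is $2^{-\Theta(m^2)}$, for both orthogonal and oblique factors. For each $m\ge12$ and each sufficiently large number of variables, we construct a population with the following properties. Its communalities all equal $1/2$, and its quartimin solution is unique up to column order and signs. Nevertheless, for every deterministic sequence of tuning parameters $\rho_n\to0$, the prenet error has exact order $(\rho_n+n^{-1/2})^{1/(2K-1)}$, where $\log_2K\sim m^2/64$. The root-$n$ scale is not restored by a change of method: $n^{-1/(4K-2)}$ is the local minimax rate. In the orthogonal model, root-$n$ consistency always holds with two factors and can fail with three.

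## 1 Introduction

The prenet penalty of Hirose and Terada (2016, 2023) connects two kinds of simple loading matrices. Heavy penalization yields a perfect simple structure, and light penalization approximates the quartimin rotation (Carroll, 1953). The second property rests on Proposition 4.3 of their 2016 paper, according to which the estimator converges almost surely to the set of population quartimin solutions. No rate is given, and their Remark 4.2 leaves finer properties, such as asymptotic normality, for later work.

Existing theory suggests that a root-$n$ rate should be available. Archer and Jennrich (1973) and Jennrich (1973) derived standard errors of rotated loadings by linearizing the stationarity equations. This requires those equations to be nonsingular. Rohe and Zeng (2023) obtained rates for varimax when the matrix to be rotated has independent leptokurtic entries. Liu et al. (2023) proved consistency of $L^p$ rotation under a uniqueness condition, and Cui et al. (2026) studied the bias of classical criteria. Fukasaku et al. (2025) computed all stationary points of orthomax criteria, allowing for points that the Hessian cannot classify. To our knowledge, it has not been determined what rate follows from identifiability alone, or from identifiability together with uniqueness of the optimal rotation.

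We answer this question for Gaussian populations that satisfy the condition of Anderson and Rubin (1956). A polynomial rate always holds, with an exponent that does not depend on the number of variables. The worst-case exponent satisfies

$$
2^{-9m^2}\le\alpha_m\le 2^{-(1/64-o(1))m^2}.
$$

The right-hand inequality is the main result. It comes from populations with a unique quartimin solution, and it applies to every estimator in the local minimax sense. Our examples have rate $n^{-1/62}$ for $m=20$ and $n^{-1/4194302}$ for $m=40$.

Several ingredients are known. A degenerate minimum produces slow rates and non-normal limits, a phenomenon called smeariness in the study of Fréchet means (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019). Repeated squaring is the standard way to give a polynomial an exponentially flat minimum (Kollár, 1999; Basu and Mohammad-Nezhad, 2022, Example 1). Our left-hand inequality is an application of an effective Łojasiewicz inequality.

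The difficulty is that a rotation criterion is a very special polynomial. On orthogonal matrices, it applies one quartic form in only $m$ variables to every column and adds the results. We show that such a function can nevertheless carry out on the order of $m^2$ successive squarings. We also arrange that its global minimizer is unique, and remains so when the factors may be correlated.

Section 2 fixes the setting, and Section 3 states the rates. Section 4 gives a three-factor illustration and the general construction. Section 5 discusses limitations. The longer proofs are collected in Appendix A.

## 2 The factor model and the prenet estimator

Let $m\ge2$, let $\theta=(\Lambda,\Phi,\Psi)$, and put $\Sigma(\theta)=\Lambda\Phi\Lambda^T+\Psi$. Here $\Lambda$ is a $p\times m$ matrix with rows $\lambda_i$, and $\Psi$ is diagonal with entries $\psi_i>0$. In the *orthogonal model*, $\Phi=I$. In the *oblique model*, $\Phi$ is any positive semidefinite matrix with unit diagonal.

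We observe $x_1,\dots,x_n$ independently from $N_p(0,\Sigma)$ and set $S=n^{-1}\sum_i x_ix_i^T$. Norms, inner products and the distance $d$ are Euclidean or Frobenius. Odd roots are real roots.

The loss and the prenet penalty are

$$
\ell(\theta;S)=\tfrac12\big\{\operatorname{tr}(\Sigma(\theta)^{-1}S)-\log|\Sigma(\theta)^{-1}S|-p\big\},
$$

$$
P_\gamma(\Lambda)=\sum_{i}\sum_{j<l}\Big\{\gamma|\lambda_{ij}\lambda_{il}|+\tfrac12(1-\gamma)\lambda_{ij}^2\lambda_{il}^2\Big\}.
$$

The quartimin criterion is $P=P_0$. Thus

$$
P(\Lambda)=\sum_i\pi(\lambda_i),\qquad \pi(\lambda)=\tfrac14\Big(\|\lambda\|^4-\sum_j\lambda_j^4\Big).
$$

The target $\Theta_q^*(\Sigma)$ is the set of minimizers of $P(\Lambda)$ subject to $\Sigma(\theta)=\Sigma$.

We call $\Sigma_0=A_0A_0^T+\Psi_0$ *regular* if $\Psi_0$ is positive diagonal and, after any one row of the $p\times m$ matrix $A_0$ is deleted, two disjoint sets of rows of rank $m$ remain. Then $\Psi_0$ is the only nonnegative diagonal matrix $\Psi$ for which $\Sigma_0-\Psi$ is positive semidefinite of rank at most $m$ (Anderson and Rubin, 1956, Theorem 5.1).

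If $A$ has rank $m$, the solutions of $\Lambda\Phi\Lambda^T=AA^T$ are

$$
\Lambda=AU,\qquad \Phi=(U^TU)^{-1},\qquad U\in\mathcal U .
$$

Here $\mathcal U$ is the orthogonal group $\mathcal O(m)$ in the orthogonal model. In the oblique model it consists of all $U$ for which $(U^TU)^{-1}$ has unit diagonal. This is a closed analytic manifold, parametrized by $U=T\Phi^{-1/2}$ with $T\in\mathcal O(m)$.

**Remark 2.1.** The sublevel sets of $U\mapsto P(AU)$ are bounded, uniformly for $A$ near $A_0$. Indeed, corresponding rows $\lambda$ of $AU$ and $a$ of $A$ satisfy $\lambda^T\Phi\lambda=\|a\|^2$. By the triangle inequality, the largest $|\lambda_j|$ is at most $\|a\|$ plus $m-1$ times the second largest. The product of these two entries is bounded when $P$ is bounded. In particular, $\Theta_q^*(\Sigma_0)$ is nonempty and compact.

As in Hirose and Terada (2016), the parameter space is compact. We take

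$$
\Theta=\{\theta:\|\Lambda\|\le C_0,\ C_0^{-1}\le\psi_i\le C_0\},
$$

where $C_0$ is any constant for which these inequalities are strict on $\Theta_q^*(\Sigma_0)$. For $\rho>0$, the prenet estimator $\hat\theta_{\rho,\gamma}$ is any measurable global minimizer of $\ell+\rho P_\gamma$ on $\Theta$. We write $\hat\theta_\rho=\hat\theta_{\rho,0}$ for the estimator in their consistency result.

## 3 Rates of convergence

### 3.1 A rate for every regular population

**Proposition 3.1.** *Let $\Sigma_0$ be regular and put $N_m=4\cdot21^{2m^2-1}$. In either model there is a constant $C$ such that*

$$
d\big(\hat\theta_{\rho,\gamma},\Theta_q^*(\Sigma_0)\big)\le C\big(\|S-\Sigma_0\|+\rho+\gamma\big)^{1/N_m}
$$

*whenever $\|S-\Sigma_0\|+\rho+\gamma$ is sufficiently small.*

*Proof.* See Appendix A.4. ∎

### 3.2 Populations with a slow rate

For $m\ge12$, define

$$
K_m=2^{\lfloor(\lfloor m/4\rfloor-1)^2/4\rfloor}.
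$$

**Proposition 3.2.** *Let $m\ge12$ and $K=K_m$. For every sufficiently large $p$ there is a $p\times m$ matrix $\Lambda_0$ with*

$$
\|\lambda_i\|^2=\tfrac12\quad(i=1,\dots,p),\qquad \Lambda_0^T\Lambda_0=\frac{p}{2m}I, \tag{1}
$$

*such that $\Sigma_0=\Lambda_0\Lambda_0^T+\frac12I$ is regular and the following statements hold in both models.*

*(i) The set $\Theta_q^*(\Sigma_0)$ consists of $\theta_0=(\Lambda_0,I,\frac12I)$ and its signed column permutations.*

*(ii) There are a skew-symmetric matrix $\Omega\ne0$, a linear functional $L\neq0$ on symmetric matrices, and a number $\beta\ne0$ with the following property. As $\delta=\|S-\Sigma_0\|+\rho\to0$, after a signed permutation of the factors,*

$$
\hat\theta_\rho=\theta_0+\{L(S-\Sigma_0)+\beta\rho\}^{1/(2K-1)}(\Lambda_0\Omega,0,0)+o\big(\delta^{1/(2K-1)}\big). \tag{2}
$$

*(iii) Under $\Sigma_0$, for every deterministic positive sequence $\rho_n\to0$, the ratio*

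$$
d\big(\hat\theta_{\rho_n},\Theta_q^*(\Sigma_0)\big)\big/(\rho_n+n^{-1/2})^{1/(2K-1)}
$$

*and its reciprocal are bounded in probability. If $\sqrt n\rho_n\to\tau<\infty$, then, after a signed permutation,*

$$
n^{1/(4K-2)}(\hat\Lambda_{\rho_n}-\Lambda_0)\ \xrightarrow{d}\ (Z+\beta\tau)^{1/(2K-1)}\Lambda_0\Omega,
$$

*where $Z$ is centered normal with positive variance.*

*In the orthogonal model, the same conclusions hold for $m=3$ with $K=2$.*

*Proof.* See Appendix A.5. ∎

Expansion (2) also describes the solution path without sampling error. At $S=\Sigma_0$, the prenet differs from the quartimin solution by an amount of exact order $\rho^{1/(2K-1)}$. Asymptotically, halving this difference requires dividing $\rho$ by $2^{2K-1}$.

Let $\alpha_m$ be the supremum of all $\alpha$ such that every regular $m$-factor population, with any $p$, admits a deterministic positive sequence $\rho_n\to0$ for which $d(\hat\theta_{\rho_n},\Theta_q^*)=O_P(n^{-\alpha})$. The sequence may depend on the population.

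**Corollary 3.1.** *In both models, for $m\ge12$,*

$$
2^{-9m^2}\le\alpha_m\le\frac1{4K_m-2}.
$$

*In particular, $\log(1/\alpha_m)$ is of exact order $m^2$.*

*Proof.* Apply Proposition 3.1 with $\rho_n=n^{-1/2}$ and $\gamma=0$, noting that $2N_m<441^{m^2}<2^{9m^2}$. The other inequality follows from Proposition 3.2(iii). ∎

### 3.3 Comparison with other estimators

The next result covers all procedures, including rotated maximum likelihood and prenet estimation with data-dependent $\rho$ and $\gamma$.

**Proposition 3.3.** *In the setting of Proposition 3.2, let $\mathcal B_n$ be the set of regular $m$-factor covariance matrices with $\|\Sigma-\Sigma_0\|\le n^{-1/2}$. There is a constant $c>0$ such that, for all large $n$,*

$$
\inf_{\tilde\theta}\sup_{\Sigma\in\mathcal B_n}\mathbb P_\Sigma\Big\{d\big(\tilde\theta,\Theta_q^*(\Sigma)\big)\ge c\,n^{-1/(4K-2)}\Big\}\ge\frac14,
$$

*where the infimum is over all estimators. If $0<\rho_n=O(n^{-1/2})$, then $\hat\theta_{\rho_n}$ has error $O_P(n^{-1/(4K-2)})$ uniformly on $\mathcal B_n$.*

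*Proof.* See Appendix A.6. ∎

## 4 Construction of a flat rotation problem

Consider an analytic function $f$ on $\mathcal U$ that is invariant under signed column permutations. For $K\ge2$, we say that $f$ has a *flat minimum of order $2K$ at $U_0$* if two conditions hold.

1. Its global minimizers are exactly the signed column permutations of $U_0$.
2. In some analytic chart $(s,\zeta)$ centered at $U_0$, with $s$ scalar, $f-f(U_0)\asymp s^{2K}+\|\zeta\|^2$.

Here $\asymp$ denotes two-sided bounds with positive constants near the origin. We call $\partial U/\partial s$ at the origin the *flat direction*.

For a quartic form $q$ on $\mathbb R^m$ and $T=(t_1,\dots,t_m)\in\mathcal O(m)$, put

$$
f_q(T)=\sum_{j=1}^m q(t_j).
$$

We first find forms $q$ for which $f_q$ has a flat minimum. We then convert them into loading matrices.

### 4.1 Illustrative example

Let $m=3$ and $q(x,y,z)=z^2(x^2+y^2+4xy)+\kappa x^2y^2$, with $\kappa\ge1$. If $X,Y,Z$ are the rows of $T$, then

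$$
f_q(T)=1-\sum_jZ_j^4+4\sum_jX_jY_jZ_j^2+\kappa\sum_jX_j^2Y_j^2 .
$$

Write $T=e^B$ with $B$ skew-symmetric, and set $s=(B_{13}-B_{23})/\sqrt2$ and $\zeta=(B_{13}+B_{23},B_{12})$. The quadratic part of $f_q$ is $2\zeta_1^2+2\kappa\zeta_2^2$. Conjugation by the map $(x,y,z)\mapsto(y,x,-z)$ shows that $f_q$ is even in $\zeta$. At $\zeta=0$,

$$
Z=\Big(-\frac{\sin s}{\sqrt2},\frac{\sin s}{\sqrt2},\cos s\Big),\qquad (X_jY_j)_j=\sin^2s\,\Big(\frac14,\frac14,-\frac12\Big),
$$

so $f_q(s,0)=(\frac32+\frac38\kappa)\sin^4s$. Hence $f_q\asymp s^4+\|\zeta\|^2$.

Because $f_q$ increases with $\kappa$, it is positive on a fixed punctured neighborhood of the signed permutation matrices for all $\kappa\ge1$. Where all $X_jY_j$ vanish, $f_q=1-\sum_jZ_j^4$, which is positive unless $T$ is a signed permutation. By compactness, for large $\kappa$, the function $f_q$ is positive outside that neighborhood as well. It therefore has a flat minimum of order four at $I$.

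**Remark 4.1.** Two orthogonal factors do not suffice. For $m=2$, the criterion has the form $c_0+c_1\cos(4\varphi-\varphi_0)$ in the rotation angle $\varphi$. Either every rotation is optimal or the minima are nondegenerate. Lemma A.1 and the implicit function theorem then give $d(\hat\theta_\rho,\Theta_q^*)=O(\|S-\Sigma_0\|+\rho)$ for every regular population.

### 4.2 Repeated squaring in an orthogonal matrix

For the moment, we allow each column to obey its own equations. Let $D=k+r$ with $k\ge1$ and $r\ge2$. Write $u\in\mathbb R^D$ as $(z_1,\dots,z_k,y_1,\dots,y_r)$, and set $z_0=0$. Define symmetric bilinear forms $B_1,\dots,B_{r-1}$ by

$$
B_c(u,u)=y_c^2-(z_1+\dots+z_k)\,y_{c+1}.
$$

For $j\le k$, let $V_j$ be the subspace defined by

$$
y_r=z_{j-1},\qquad z_{j+1}=y_1\ \ (\text{if }j<k),\qquad z_i=0\ \ (j+2\le i\le k).
$$

For $j>k$, let $V_j=\operatorname{span}(e_1,\dots,e_j)$. Consider the following system for $(u_1,\dots,u_D)\in\mathcal O(D)$:

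$$
u_j\in V_j\quad(j\le D),\qquad B_c(u_j,u_j)=0\quad(j\le k,\ c<r). \tag{3}
$$

Near the identity, each of the first $k$ columns performs $r-1$ squarings, and orthogonality passes its output to the preceding column. The *relaxed system* omits the single equation $y_r(u_1)=0$. We denote its subspaces by $V_j'$.

**Lemma 4.1.**

*(a) The solutions of (3) are $u_j=\pm e_j$.*

*(b) The linearization of the relaxed system on $\mathcal O(D)$ at $I$ has a one-dimensional kernel, spanned by $e_{k+1}e_k^T-e_ke_{k+1}^T$.*

*(c) The relaxed system has an analytic curve of solutions $u_j(s)$ with $u_j(0)=e_j$, with $y_1(u_k(s))=s$, and with $|y_r(u_1(s))|\sim|s|^{K}$, where $K=2^{k(r-1)}$.*

*Proof.* See Appendix A.1. ∎

### 4.3 One quartic form for all columns

We now replace (3) by equations that are the same for every column. Additional coordinates will act as labels that select the appropriate subspace. Let $m=4D+m_0$ with $D\ge3$ and $0\le m_0\le3$. Take $k=\lfloor(D-1)/2\rfloor$, so that $K=K_m$.

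Write $t\in\mathbb R^m$ as $(x,w)$, where $x\in\mathbb R^{2D+m_0}$ and $w=(u,v)\in\mathbb R^D\times\mathbb R^D$. The coordinates of $x$ are indexed by $2D$ *active labels* $a=(j,\sigma)$, with $j\le D$ and $\sigma=\pm$, and by $m_0$ *spare labels*. Define isometric embeddings of $\mathbb R^D$ into $\mathbb R^{2D}$ by

$$
\iota_{j\pm}u=(u,\pm u)/\sqrt2\quad(j\le k),\qquad \iota_{j+}u=(u,0),\quad \iota_{j-}u=(0,u)\quad(j>k).
$$

They satisfy

$$
\langle\iota_{i\sigma}u,\iota_{j\sigma'}u'\rangle=c_{i\sigma,j\sigma'}\langle u,u'\rangle . \tag{4}
$$

The constant in (4) is nonzero if $\sigma=\sigma'$, or if exactly one of $i,j$ is at most $k$. It is zero otherwise.

Put $W_a=\iota_aV_j$ for $a=(j,\sigma)$, and $W_a=\{0\}$ for spare $a$. We use five families of quadratic forms:

- (Q1) $x_ax_b$, for $a\ne b$;
- (Q2) $x_a\langle\nu,w\rangle$, for $\nu$ in an orthonormal basis of $W_a^\perp$;
- (Q3) $\sum_{a\text{ active}}x_a^2-\|w\|^2$;
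- (Q4) $B_c(u,v)$, for $c<r$;
- (Q5) the $2\times2$ minors of the $D\times2$ matrix $(u,v)$.

The two copies of $\mathbb R^D$ allow (Q4) to impose the squaring equations for $j\le k$ while vanishing identically for $j>k$. Family (Q5) is needed only for the oblique model.

**Lemma 4.2.** *There is a quartic form $q$, which is a sum of squares of quadratic forms in the span of (Q1)–(Q5), with the following properties. The function $f_q$ has a flat minimum of order $2K_m$, with value zero. The Laplacian $\nabla^2q$ is a constant multiple of $\|t\|^2$.*

*Proof.* See Appendix A.2. ∎

These properties are preserved by an orthogonal change of variables. We may therefore assume that the minimum is at $I$.

### 4.4 From quartic forms to loading matrices

For skew-symmetric $\Omega$, put $\pi_\Omega(\lambda)=\frac{d}{ds}\pi(e^{-s\Omega}\lambda)|_{s=0}$. Then $\sum_i\pi_\Omega(\lambda_i)$ is the derivative of $P(\Lambda e^{s\Omega})$ at zero.

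**Lemma 4.3.** *Let $m\ge3$, and suppose that $f_q$ has a flat minimum of order $2K$ at $I$ with direction $\Omega$. For every sufficiently large $p$ there is a matrix $\Lambda_0$ that satisfies (1) and the following conditions.*

*(a) On $\mathcal O(m)$, the function $P(\Lambda_0U)$ has a flat minimum of order $2K$ at $I$ with direction $\Omega$.*

*(b) If $q$ comes from Lemma 4.2, the same holds on the oblique manifold $\mathcal U$.*

*(c) The row averages of polynomials of degree at most six do not depend on $p$. The row average of $\langle\nabla\pi,\nabla\pi_\Omega\rangle$ is nonzero.*

*Proof.* See Appendix A.3. ∎

Condition (c) will give $\beta\ne0$ in (2). This excludes a faster rate through a more slowly decreasing $\rho_n$.

## 5 Concluding remarks

For regular populations, the consistency of the prenet can be strengthened to a polynomial rate. The worst-case exponent is $2^{-\Theta(m^2)}$, and requiring a unique quartimin solution does not change its order. Thus a general asymptotic normality theorem for the loadings needs a further assumption, such as nonsingularity of the Hessian of the rotation criterion.

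The examples are specially constructed and are far from a perfect simple structure. They make no claim about typical data sets, and we have not bounded the required $p$ explicitly. Two questions remain. One is the gap between the constants $1/64$ and $9$. The other is the worst-case rate for fixed $\gamma>0$, when the target is the minimizer of $P_\gamma$ instead of the quartimin solution.

## Appendix A Proofs

### A.1 Proof of Lemma 4.1

(a) Suppose that $u_i=\pm e_i$ for all $i<j$. If $j\le k$, orthogonality gives $z_i(u_j)=0$ for $i<j$, and hence $y_r(u_j)=0$. The equations $B_c=0$, taken in decreasing order of $c$, force every $y_c(u_j)$ to vanish. The remaining equations of $V_j$ give $u_j=\pm e_j$. If $j>k$, this conclusion follows directly from orthogonality and $u_j\in V_j$.

(b) Let $\dot U$ be a skew-symmetric solution of the linearized relaxed system. For $j\le k$, the quadratic equations give $\dot y_2=\dots=\dot y_r=0$ in column $j$. Thus $\dot U_{j-1,j}=0$ for $2\le j\le k$. By skew-symmetry, $\dot U_{j+1,j}=0$ for $j<k$, so $\dot y_1=0$ in these columns. The other linear equations eliminate all remaining entries below the diagonal except $\dot U_{k+1,k}$.

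The kernel therefore has dimension at most one. Column $j$ contributes $D-j$ equations to (3), so the relaxed system has $\dim\mathcal O(D)-1$ equations. Hence the kernel has dimension exactly one, and the linearization is onto.

(c) The implicit function theorem provides the curve. Put $s_j=y_1(u_j(s))$ for $j\le k$, and $R=2^{r-1}$. Since $z_1+\dots+z_k\to1$ in these columns,

$$
y_c(u_j)=(1+o(1))s_j^{2^{c-1}}.
$$

We show by induction that $u_j=e_j+O(|s_j|)$ and, for $j\ge2$, that $s_{j-1}=-(1+o(1))s_j^R$. The case $j=1$ follows from the equations of $V_1'$ and unit length.

Let $2\le j\le k$. For $i<j$, orthogonality and the induction hypothesis give

$$
z_i(u_j)=-\langle u_i-e_i,u_j\rangle=O(|s_{j-1}|).
$$

For $i=j-1$, we also have $\langle u_{j-1}-e_{j-1},e_j\rangle=s_{j-1}$ and $u_j\to e_j$. Hence $z_{j-1}(u_j)=-(1+o(1))s_{j-1}$. The equation $z_{j-1}=y_r$ now gives the asserted relation between $s_{j-1}$ and $s_j$. All off-diagonal entries of column $j$ are then $O(|s_j|)$, which completes the induction.

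Since $s_k=s$, we obtain $|y_r(u_1)|\sim|s|^{R^k}$. ∎

### A.2 Proof of Lemma 4.2

*The Laplacian.* Each form $Q$ in (Q1)–(Q5) is harmonic, so $\nabla^2(Q^2)=2\|\nabla Q\|^2$. We claim that the sum of $\|\nabla Q\|^2$ over (Q2)–(Q4) has the form

$$
\sum_a d_ax_a^2+u^TCu+v^TCv \tag{5}
$$

for a symmetric matrix $C$. This is immediate for (Q3), and it holds for (Q4) because $B_c$ is symmetric. In (Q2), label $a$ contributes $d(w,W_a)^2$ and a multiple of $x_a^2$. The claim follows from

$$
d(w,W_{j+})^2+d(w,W_{j-})^2=d(u,V_j)^2+d(v,V_j)^2.
$$

Given at least three numbers $d_a$ and a sufficiently large $\tau$, there are positive symmetric weights $c_{ab}$ such that $d_a+\sum_{b\ne a}c_{ab}=\tau$ for all $a$. Indeed, the vectors $e_a+e_b$ span the whole space. We may therefore solve these equations with real weights for $\tau=0$ and then add a large constant to all weights.

The squared gradient of $x_ax_b$ is $x_a^2+x_b^2$. Write the minors (Q5) in an orthonormal eigenbasis of $C$, which does not change their span. The squared gradient of minor $(i,j)$ is $(u_i^2+v_i^2)+(u_j^2+v_j^2)$. Apply the preceding observation to the $d_a$ and to the eigenvalues of $C$, with the same $\tau$. This gives positive weights for (Q1) and (Q5) that complete (5) to $\tau\|t\|^2$.

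Let $q$ be the resulting weighted sum of squares, with unit weights on (Q2)–(Q4). Then $\nabla^2q=2\tau\|t\|^2$.

*The zeros.* With the curve of Lemma 4.1, put $\omega_a(s)=\iota_au_j(s)$ for $a=(j,\sigma)$. By (4), these vectors form an orthonormal basis of $\mathbb R^{2D}$. Let $T(s)\in\mathcal O(m)$ have columns

$$
(\pm e_a,\omega_a(s))/\sqrt2\quad(a\text{ active}),\qquad (e_a,0)\quad(a\text{ spare}).
$$

Then $f_q(T(0))=0$.

Conversely, let $f_q(T)=0$, so that all the quadratic forms vanish on every column. By (Q1) and (Q3), each column has exactly one nonzero coordinate $x_a$. If $a$ is spare, (Q2) shows that the column is $\pm(e_a,0)$. If $a$ is active, the column is $\pm(e_a,\omega)/\sqrt2$ for a unit vector $\omega\in W_a$.

Two columns with the same active label are orthogonal only if their vectors $\omega$ are opposite. Thus each active label occurs at most twice, and each spare label at most once. There are $4D+m_0$ columns, so all these bounds are attained.

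Write the vector belonging to label $(j,\sigma)$ as $\pm\iota_{j\sigma}u_{j\sigma}$, with $u_{j\sigma}\in V_j$. For fixed $\sigma$, the $u_{j\sigma}$ are orthonormal by (4), and they satisfy (3) by (Q4). Lemma 4.1(a) gives $u_{j\sigma}=\pm e_j$. Hence $T$ is a signed column permutation of $T(0)$.

*The order of the minimum.* Define the relaxed quadratic forms by using $V_j'$ in place of $V_j$. Let $g_1(T)$ list their values on all columns of $T$. Let $g_2(T)$ list the values of the two forms $x_{(1,\sigma)}y_r(u)$. Together, these forms have the same span as (Q1)–(Q5). Therefore

$$
f_q\asymp\|g_1\|^2+\|g_2\|^2,\qquad g_1(T(s))=0,\qquad \|g_2(T(s))\|\asymp|s|^K. \tag{6}
$$

We claim that the kernel of the differential of $g_1$ on $\mathcal O(m)$ at $T(0)$ is spanned by $T'(0)$. Let $\dot T$ belong to this kernel.

In a spare column, (Q1), (Q2) and unit length force the derivative to vanish. In a column with active label $a$, (Q1) gives $\dot x_b=0$ for $b\ne a$. Form (Q3) and unit length give $x_a\dot x_a\mp\langle w,\dot w\rangle=0$, so $\dot x_a=0$ as well.

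The off-diagonal block of $TT^T=I$ is $\sum_{\text{columns}}xw^T=0$. Differentiating it shows that the two columns with label $a$ have the same $\dot w$. By (Q2), this common value is $\iota_{j\sigma}\dot u_{j\sigma}/\sqrt2$ with $\dot u_{j\sigma}\in V_j'$.

By (4) and column orthonormality, each matrix $\dot U_\sigma=(\dot u_{1\sigma},\dots,\dot u_{D\sigma})$ is skew-symmetric. By (Q4), it solves the linearized relaxed system. Lemma 4.1(b) gives

$$
\dot U_\sigma=s_\sigma(e_{k+1}e_k^T-e_ke_{k+1}^T).
$$

Finally, orthogonality between labels $(k,+)$ and $(k+1,-)$ gives $s_+=s_-$. This proves the claim.

Choose an analytic chart $(s,\zeta)$ in which $T(s)$ has coordinates $(s,0)$. The claim gives $\|g_1(s,\zeta)\|\asymp\|\zeta\|$. Also $g_2(s,\zeta)=g_2(s,0)+O(\|\zeta\|)$. By (6), $f_q\asymp s^{2K}+\|\zeta\|^2$. ∎

### A.3 Proof of Lemma 4.3

Every form $f$ can be written uniquely as $f_H+\|t\|^2f_1$, with $f_H$ harmonic. Put $\chi=\langle\nabla\pi,\nabla\pi_\Omega\rangle$. We first show that $\chi_H\ne0$.

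The sextic form $\chi$ is half the derivative of $\|\nabla\pi\|^2$ along $e^{-s\Omega}\lambda$. Modulo $\|\lambda\|^2$, we have $\|\nabla\pi\|^2\equiv\sum_j\lambda_j^6$. Hence

$$
\chi\equiv-3\sum_{j<l}\Omega_{jl}\lambda_j\lambda_l(\lambda_j^4-\lambda_l^4).
$$

The summands have different parities under coordinate sign changes. If their sum were divisible by $\|\lambda\|^2$, each summand would be too. A nonzero polynomial in two of the variables is not divisible by $\|\lambda\|^2$ when $m\ge3$. Thus $\chi_H\ne0$.

Let $\mu$ have density $1-\varepsilon q_H+\varepsilon'\chi_H$ relative to the uniform probability on the unit sphere. The density is positive for small $\varepsilon>0$ and small $\varepsilon'$. The integral $\int\chi\,d\mu$ is affine in $\varepsilon'$ with positive slope, so we can choose $\varepsilon'$ to make it nonzero.

Orthogonality of spherical harmonics and the Funk–Hecke formula (Dai and Xu, 2013, Chapter 1) give

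$$
\int aa^T\,d\mu(a)=I/m,\qquad \int\langle a,t\rangle^4d\mu(a)=c_0\|t\|^4-\varepsilon c_4q_H(t), \tag{7}
$$

where $c_0,c_4>0$ depend only on $m$.

We use the averaging theorem of Seymour and Zaslavsky (1984). For a probability measure of full support on a path-connected space, and finitely many continuous integrable functions, it provides, for every sufficiently large $p$, a set of $p$ points whose averages equal the integrals of those functions. Apply it to $\mu$ and all monomials of degree at most six. If the points are $a_i$, put $\lambda_i=a_i/\sqrt2$. This proves (1) and (c).

On $\mathcal O(m)$, the functions $f_q$ and $f_{q_H}$ differ by a constant. Hence (7) gives

$$
P(\Lambda_0T)=\text{const}+\frac{p\varepsilon c_4}{16}f_q(T),
$$

which proves (a).

For (b), the condition on $\nabla^2q$ implies that $q-q_H$ is a multiple of $\|t\|^4$. Thus $\sum_i\langle\lambda_i,t\rangle^4$ is a positive multiple of $\|t\|^4-\varepsilon_1q(t)$. Here $\varepsilon_1>0$ does not depend on $p$ or $\varepsilon'$, and it tends to zero with $\varepsilon$.

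Let $\mathfrak q$ be the bilinear form on symmetric matrices for which $\mathfrak q(uu^T,vv^T)$ is the polarization of $q$ at $(u,u,v,v)$. Write $U=(u_1,\dots,u_m)$ and $\Gamma=U^TU=\Phi^{-1}$. By polarization, $P(\Lambda_0U)$ is a positive multiple of $\phi_0(U)-\varepsilon_1\phi_1(U)$, where

$$
\phi_0=\frac13\sum_{j<l}(\Gamma_{jj}\Gamma_{ll}+2\Gamma_{jl}^2),
$$

$$
\phi_1=\sum_{j<l}\mathfrak q(u_ju_j^T,u_lu_l^T)=\frac12\Big\{\mathfrak q(UU^T,UU^T)-\sum_jq(u_j)\Big\}.
$$

Because $\Phi$ is a correlation matrix, $\Gamma_{jj}\ge1$, and $\Gamma_{jj}=1+O(\|\Phi-I\|^2)$ near $I$. Thus $\phi_0-\phi_0(I)\asymp\|\Phi-I\|^2$ on a fixed neighborhood of $\Phi=I$. Outside that neighborhood, $\phi_0-\phi_0(I)$ is bounded below by a positive constant. We also have $|\phi_1|\le C\phi_0$ everywhere. For small $\varepsilon_1$, all minimizers of $\phi_0-\varepsilon_1\phi_1$ therefore lie in the neighborhood.

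Since $\nabla^2q(t)=12\mathfrak q(I,tt^T)$, the functional $\mathfrak q(I,\cdot)$ is a multiple of the trace. Moreover, $UU^T-I=O(\|\Phi-I\|)$, and its trace is $O(\|\Phi-I\|^2)$. Hence

$$
\mathfrak q(UU^T,UU^T)=\mathfrak q(I,I)+O(\|\Phi-I\|^2).
$$

As $q$ is a sum of squares, $\sum_jq(u_j)=\|g(U)\|^2$ for a polynomial map $g$ with $g(I)=0$. For $U=T\Phi^{-1/2}$, we have $g(U)=g(T)+O(\|\Phi-I\|)$. Fix $\varepsilon$ sufficiently small. Then, on the neighborhood and uniformly in $T\in\mathcal O(m)$,

$$
P(\Lambda_0U)-P(\Lambda_0)\asymp\|\Phi-I\|^2+\|g(U)\|^2\asymp\|\Phi-I\|^2+f_q(T).
$$

Appending the off-diagonal entries of $\Phi$ to $\zeta$ proves (b). ∎

### A.4 Proof of Proposition 3.1

Let $\eta=(E,\Delta)$ range over the linear space in which $A_0^TE$ is symmetric and $\Delta$ is diagonal. Put

$$
\theta(\eta,U)=\big((A_0+E)U,\ (U^TU)^{-1},\ \Psi_0+\Delta\big),\qquad F(\eta,U)=P((A_0+E)U).
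$$

The covariance matrix $\Sigma_\eta$ and the loss do not depend on $U$. The differential of $\Sigma_\eta$ at zero is

$$
\dot\Sigma(\eta)=EA_0^T+A_0E^T+\Delta.
$$

This map is injective. For each $i$, regularity provides $v,v'\in\ker A_0^T$ with $v_i=v_i'=1$ whose supports meet only in $i$. If $\dot\Sigma(\eta)=0$, then $\Delta_{ii}=v^T\dot\Sigma(\eta)v'=0$. It follows that $E=A_0B$ with $B$ skew-symmetric. Then $\|E\|^2=\langle A_0^TE,B\rangle=0$.

For symmetric $X$, define the vector $\xi(X)$ by

$$
\langle\xi(X),\eta\rangle=\tfrac12\operatorname{tr}\{\Sigma_0^{-1}X\Sigma_0^{-1}\dot\Sigma(\eta)\}.
$$

The information operator $J\eta=\xi(\dot\Sigma(\eta))$ is positive definite, and

$$
\nabla_\eta\ell=J\eta-\xi(S-\Sigma_0)+O(\|\eta\|^2+\|\eta\|\|S-\Sigma_0\|). \tag{8}
$$

Let $F_*$ be the minimum of $F(0,\cdot)$, and let $\mathcal U_0$ be its set of minimizers.

**Lemma A.1.** *As $\delta=\|S-\Sigma_0\|+\rho\to0$ and $\gamma\to0$, we have $\hat\theta_{\rho,\gamma}=\theta(\hat\eta,\hat U)$, where*

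$$
\hat\eta=O(\delta),\qquad F(0,\hat U)-F_*=O(\delta+\gamma),\qquad d(\hat U,\mathcal U_0)\to0.
$$

*If $\gamma=0$, then $\hat U$ is a stationary point of $F(\hat\eta,\cdot)$, and*

$$
J\hat\eta=\xi(S-\Sigma_0)-\rho\nabla_\eta F(0,\hat U)+O(\delta^2). \tag{9}
$$

*Proof.* Comparison with a point of $\Theta_q^*(\Sigma_0)$ gives $\ell(\hat\theta;S)\to0$. Compactness and the Anderson–Rubin theorem imply that $\hat\Psi\to\Psi_0$ and $\hat\Lambda\hat\Phi\hat\Lambda^T\to A_0A_0^T$.

Write the latter matrix as $\hat A\hat A^T$, with $\hat A$ as close as possible to $A_0$. Then $\hat A\to A_0$, and stationarity under rotations makes $A_0^T\hat A$ symmetric. This gives the representation, with $\hat\eta\to0$ and $\hat U$ bounded.

For $U_0\in\mathcal U_0$, the point $\theta(\hat\eta,U_0)$ eventually belongs to $\Theta$ and has the same loss as $\hat\theta$. Thus $P_\gamma(\hat A\hat U)\le P_\gamma(\hat AU_0)$, which yields $F(0,\hat U)-F_*=O(\|\hat\eta\|+\gamma)$. Consequently $d(\hat U,\mathcal U_0)\to0$, and the inequalities defining $\Theta$ are eventually strict at both $\hat\theta$ and $\theta(0,\hat U)$.

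Comparing these two points and using (8), we obtain

$$
c\|\hat\eta\|^2-C\|\hat\eta\|\|S-\Sigma_0\|\le C\rho\|\hat\eta\|.
$$

Hence $\hat\eta=O(\delta)$. The assertions for $\gamma=0$ are the first-order conditions. ∎

We now use the following effective Łojasiewicz inequality (Kurdyka and Spodzieja, 2014, based on D'Acunto and Kurdyka, 2005). If $\Upsilon$ is a real polynomial map in $\nu$ variables of degree at most $e$, then near each of its zeros,

$$
d(x,\Upsilon^{-1}(0))^{e(6e-3)^{\nu-1}}\le C\|\Upsilon(x)\|.
$$

Take the variables to be two $m\times m$ matrices $U,V$. Let $\Upsilon$ consist of $V^TU-I$, the diagonal of $V^TV-I$, and $F(0,U)-F_*$. In the orthogonal model, include $U-V$ as well. The zero set is the compact set $\{(U,U^{-T}):U\in\mathcal U_0\}$, and we have $e=4$ and $\nu=2m^2$.

Evaluation at $(\hat U,\hat U^{-T})$ gives $d(\hat U,\mathcal U_0)^{N_m}=O(\delta+\gamma)$. Since $\hat\eta=O(\delta)$ and $\theta(\eta,U)$ is locally Lipschitz, Proposition 3.1 follows. ∎

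### A.5 Proof of Proposition 3.2

Apply Lemma 4.3 to the form of Lemma 4.2, or to that of Section 4.1 when $m=3$. By (1), deleting any $m+1$ rows of $\Lambda_0$ leaves rank $m$ once $p>m(m+1)$. Thus $\Sigma_0$ is regular, and (i) follows. We use the notation of Appendix A.4 with $A_0=\Lambda_0$.

*Perturbation of the rotation.* In the chart $(s,\zeta)$ of the flat minimum, put

$$
b_0=\nabla_\eta F(0,I),\qquad b_1=\nabla_\eta\partial_sF(0,I).
$$

At the origin, $\partial_\zeta^2F$ is positive definite and $\partial_s\partial_\zeta F=0$. The equation $\partial_\zeta F=0$ therefore has a unique local analytic solution $\zeta(s,\eta)=O(s^2+\|\eta\|)$, which minimizes $F$ locally in $\zeta$.

Let $\varphi(s,\eta)$ be the value of $F$ at this solution. Then $\varphi(s,0)-F_*\asymp s^{2K}$. By analyticity, for some $\kappa_0>0$,

$$
\partial_s\varphi=\kappa_0s^{2K-1}(1+O(s))+\langle b_1,\eta\rangle+O\big(\|\eta\|(|s|+\|\eta\|)\big).
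$$

Hence, as $\eta\to0$, every stationary point $U\to I$ of $F(\eta,\cdot)$ satisfies $s^{2K-1}=-\langle b_1,\eta\rangle/\kappa_0+o(\|\eta\|)$. Hölder continuity of the odd root gives

$$
U=I+\{-\langle b_1,\eta\rangle/\kappa_0\}^{1/(2K-1)}\Omega+o\big(\|\eta\|^{1/(2K-1)}\big). \tag{10}
$$

Combining (9) and (10), we obtain (2) with

$$
L(X)=-\langle b_1,J^{-1}\xi(X)\rangle/\kappa_0,\qquad \beta=\langle b_1,J^{-1}b_0\rangle/\kappa_0.
$$

Since $L(\dot\Sigma(\eta))=-\langle b_1,\eta\rangle/\kappa_0$, it suffices for (ii) to prove that $\beta\ne0$.

*The penalty moves the flat direction.* Write $\Lambda=\Lambda_0$ and $c=p/(2m)$. In this step, orders of magnitude refer to $p\to\infty$.

Let $G$ and $H$ have rows $\nabla\pi(\lambda_i)$ and $\nabla\pi_\Omega(\lambda_i)$. Then $\langle b_0,\eta\rangle=\langle G,E\rangle$ and $\langle b_1,\eta\rangle=\langle H,E\rangle$. The matrix $\Lambda^TG$ is symmetric, because $I$ is stationary on $\mathcal O(m)$. By Lemma 4.3(c),

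$$
\langle\Lambda^TH,\Lambda^TG\rangle=\mu_1p^2,\qquad\langle H,G\rangle=\mu_2p,
$$

where $\mu_1$ and $\mu_2$ do not depend on $p$, and $\mu_2\ne0$.

Let $(E,\Delta)=J^{-1}b_0$ and $R=\Sigma_0^{-1}\dot\Sigma(E,\Delta)\Sigma_0^{-1}$. For every admissible $(E',\Delta')$,

$$
\langle R\Lambda,E'\rangle+\tfrac12\operatorname{tr}(R\Delta')=\langle G,E'\rangle.
$$

The choice $E'=R\Lambda-G$ is admissible. Hence $R\Lambda=G$, and $R$ has zero diagonal.

Put $\Pi=\Lambda\Lambda^T/c$ and $\Pi^\perp=I-\Pi$. Then $\Pi^\perp R\Pi^\perp=4\Pi^\perp\Delta\Pi^\perp$, and

$$
\|R-\Pi^\perp R\Pi^\perp\|\le2\|R\Pi\|=2\|G\|/\sqrt c=O(1).
$$

Because $\Pi_{ii}=m/p$,

$$
0=\operatorname{tr}(R\Delta)\ge4(1-2m/p)\|\Delta\|^2-O(\|\Delta\|).
$$

Thus $\|\Delta\|=O(1)$.

Multiplying $\dot\Sigma=\Sigma_0R\Sigma_0$ by $\Lambda$ on the right, and then by $\Lambda^T$ on the left, gives

$$
cE+\Lambda E^T\Lambda+\Delta\Lambda=(c+\tfrac12)(\Lambda\Lambda^TG+\tfrac12G),
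$$

$$
2c\Lambda^TE+\Lambda^T\Delta\Lambda=(c+\tfrac12)^2\Lambda^TG.
$$

Take the inner product of the first equation with $H$ and substitute the second. We find

$$
c\langle H,E\rangle=\frac{c^2-1/4}{2c}\mu_1p^2+\frac{c+1/2}{2}\mu_2p+\frac{\langle\Lambda^TH,\Lambda^T\Delta\Lambda\rangle}{2c}-\langle H,\Delta\Lambda\rangle .
$$

The last two terms are $O(p)$. The right-hand side has exact order $p^3$ if $\mu_1\ne0$, and exact order $p^2$ otherwise. Hence $\beta=\langle H,E\rangle/\kappa_0\ne0$ for all large $p$. This proves (ii).

*Sampling distribution.* Fix such a $p$. The matrix $\sqrt n(S-\Sigma_0)$ has a nondegenerate Gaussian limit in the space of symmetric matrices. Therefore $\sqrt nL(S-\Sigma_0)$ converges to a normal variable $Z$ with positive variance, and (2) gives the stated limit law.

For general $\rho_n$, put $\delta_n=\rho_n+n^{-1/2}$. Every subsequence has a further subsequence on which $\rho_n/\delta_n\to t\in[0,1]$. Along it,

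$$
\{L(S-\Sigma_0)+\beta\rho_n\}/\delta_n\xrightarrow{d}(1-t)Z+t\beta.
$$

This limit is almost surely nonzero. Together with (2), this proves (iii). ∎

### A.6 Proof of Proposition 3.3

For small $\eta$, the matrix $\Sigma_\eta$ is regular. By Remark 2.1 and continuity, all minimizers of $F(\eta,\cdot)$ approach the signed permutation matrices as $\eta\to0$. Thus (10) describes $\Theta_q^*(\Sigma_\eta)$ up to signed permutations.

We apply Le Cam's two-point argument. Since $\beta\ne0$, we have $b_1\ne0$. Let $h$ be a small nonzero multiple of $b_1$, and put $\Sigma_n^\pm=\Sigma_{\pm h/\sqrt n}$. These matrices belong to $\mathcal B_n$ for large $n$.

The leading terms in (10) are nonzero and have opposite signs for the two populations. Distinct signed permutations of $\Lambda_0$ are a fixed positive distance apart. Hence, for some $c>0$,

$$
d\big(\Theta_q^*(\Sigma_n^+),\Theta_q^*(\Sigma_n^-)\big)\ge2c\,n^{-1/(4K-2)}.
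$$

The Kullback–Leibler divergence between the two sample distributions tends to $2\langle h,Jh\rangle$. Choose $h$ so that this is less than $1/2$. By Pinsker's inequality, their total variation distance is eventually at most $1/2$.

No estimate lies at distance less than $cn^{-1/(4K-2)}$ from both target sets. The two error probabilities therefore sum to at least $1/2$, which proves the lower bound.

For the upper bound, compactness and the Anderson–Rubin theorem show, as in Lemma A.1, that every $\Sigma\in\mathcal B_n$ equals $\Sigma_\eta$ with $\eta\to0$ uniformly. Injectivity of $\dot\Sigma$ gives $\eta=O(n^{-1/2})$. Also, $S-\Sigma_0=O_P(n^{-1/2})$ uniformly on $\mathcal B_n$. By (10) and (2), both the target and the estimator are within $O_P(n^{-1/(4K-2)})$ of $\theta_0$, after signed permutations. The target set is invariant under these permutations, and the result follows. ∎
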